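# Multilevel acceleration for the randomized Bregman–Kaczmarz method: nuclear norm rates for nonsmooth objectives and corrupted equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex, possibly nonsmooth function under linear constraints $Ax=b$ that are read one block at a time. Under an error bound with constant $\gamma$, the restarted accelerated Bregman–Kaczmarz method of Tondji, Necoara and Lorenz needs order $M\sqrt{L_{\max}\gamma}\log(1/\varepsilon)$ block evaluations. Here $M$ is the number of blocks and $L_{\max}$ is the largest squared block norm. We give a recursive method that, under the same assumptions, replaces $M\sqrt{L_{\max}}$ by a spectral constant $\mathcal N$. This constant is always $O(M\sqrt{L_{\max}})$, is at most the nuclear norm of $A$ times a squared logarithm, and can be smaller than $M\sqrt{L_{\max}}$ by a factor of order $\sqrt M$. The method stores logarithmically many vectors. It also tolerates adversarial residual errors of constant relative size $\alpha$, at the price of a factor $(\|A\|_2^2\gamma)^{3\alpha}$. As a consequence, we obtain accelerated exact recovery when a constant fraction of the right-hand side is arbitrarily corrupted, under a hypothesis that does not involve the conditioning of $A$.

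## 1 Introduction

Let

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

be a large consistent linear system whose rows are divided into $M$ nonzero blocks $A_{(i)}$. Among its solutions we look for

$$\hat x=\operatorname{argmin}\{f(x):Ax=b\}, \tag{1.2}$$

where $f:\mathbb R^n\to\mathbb R$ is $1$-strongly convex and need not be differentiable. The standard example is $f(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$, which promotes sparsity.

We access $f$ only through the gradient $\nabla f^*$ of its conjugate. We access the system only through *block evaluations*, each of which computes $A_{(i)}^\top(A_{(i)}x-b_{(i)})$ for one index $i$ and one point $x$. Our aim is to make $\mathbb E\|x-\hat x\|_2^2$ small with few block evaluations and little memory. Throughout, $L_i=\|A_{(i)}\|_2^2$, $L_{\max}=\max_iL_i$, and $\gamma$ is the constant in the error bound (2.2) below.

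### 1.1 Related work

The randomized Kaczmarz method [2] solves (1.2) for $f=\frac12\|\cdot\|_2^2$, and its Bregman versions [3, 4] treat general $f$. Tondji, Necoara and Lorenz [1] accelerated the latter by applying the coordinate method of [5] to the dual problem. Their method, ARBK, converges at the rate $O(M^2/k^2)$. With restarts it reduces the error by a factor $\varepsilon$ in

$$O\big(M\sqrt{L_{\max}\gamma}\,\log(1/\varepsilon)\big) \tag{1.3}$$

steps. If $\gamma$ is unknown, the schedule of [6] adds a logarithmic factor. (Section 4.3 of [1] uses the letter $\gamma$ for the quadratic growth modulus of the dual. The modulus supplied by (2.2) is $1/(2\gamma)$, and (1.3) is converted accordingly.)

Non-uniform sampling [7, 8] improves $M\sqrt{L_{\max}}$ to $\sum_i\sqrt{L_i}$. To our knowledge this is the best published bound for general $f$. Recent Bregman–Kaczmarz papers treat adaptive momentum [9], independent noise [10] and unified analyses [11].

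More is known for quadratic objectives. For least squares, Agarwal et al. [12] replace the sum of the row norms by at most $\sqrt n\,\|A\|_F$, up to logarithms. Dereziński and Sidford [13] obtain running times governed by the $p$-th power mean of the singular values for every $p>1/2$. For dense least squares this is stronger than a nuclear norm bound, but it relies on stored sketches of $A$.

The closest idea to ours is due to Yarotsky [14]. For quadratics with power-law spectra, he shows that stochastic gradient descent with memory on many time scales can approach full acceleration, giving up a little speed to damp the sampling noise. His analysis diagonalizes a linear iteration, which is not possible when $\nabla f^*$ is nonlinear.

Acceleration is sensitive to errors. The guarantees for relative gradient errors in [15], and for robust regression in [16], require the error level to vanish as the condition number grows. Their error models are more general than ours. Quantile Kaczmarz methods [17, 18] handle corrupted right-hand sides, at unaccelerated rates.

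Our construction borrows several ideas:

- the primal–dual reading of Nesterov's method [19];
- dyadic hierarchies of estimators and time scales [20, 21, 22];
- ridge leverage scores [23] and their computation by bootstrapping [24, 12];
- the trimming of residuals at a sampled quantile [17].

### 1.2 Contributions

1. We propose a multilevel Bregman–Kaczmarz method and prove (1.3) with $M\sqrt{L_{\max}}$ replaced by a constant $\mathcal N$ (Theorem 4.4). With $r_A=\operatorname{rank}A$ and $\|A\|_*$ the nuclear norm,
$$\mathcal N\le C\min\Big\{\sqrt{M\textstyle\sum_iL_i},\ \sqrt{r_A}\,\|A\|_F,\ \|A\|_*\log^2(2r_A)\Big\}.$$
The improvement carries over to the sublinear rate (Theorem 4.3) and to unknown $\gamma$ (Theorem 4.5). The gain over both [1] and [7, 8] can be of order $\sqrt m$ (Example 5.1).

2. The method evaluates $\nabla f^*$ only $O(\|A\|_2\sqrt\gamma\log(1/\varepsilon))$ times. For every matrix this improves on (1.3) by a factor of order at least $\sqrt M$.

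3. The method remains accelerated under adversarial residual errors of constant relative size. This yields exact recovery from arbitrarily corrupted equations (Theorem 4.6 and Example 5.2).

4. The sampling probabilities can be computed by the method itself, at a one-time cost of $M+\mathcal N\sqrt\gamma$ block evaluations up to logarithms (Proposition 4.7).

### 1.3 Outline

Section 2 fixes the notation and defines $\mathcal N$. Section 3 states the method, and Section 4 analyzes it. Section 5 gives two examples, and Section 6 concludes.

## 2 Notation and basic notions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q^2=\langle x,Qx\rangle$, and $\mathcal R(\cdot)$ for the range. The positive singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_{r_A}$. The residual is $r(x)=Ax-b=A(x-\hat x)$. The letter $C$ denotes absolute constants.

We fix a number $L$ with $\|A\|^2\le L\le\sum_iL_i$ and put $t_j=4^j/L$ for $j\ge0$. The statements in the abstract and introduction refer to $L=\|A\|^2$.

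### 2.1 Basic notions

Since $f$ is $1$-strongly convex, $\nabla f^*$ is $1$-Lipschitz, and $x=\nabla f^*(d)$ holds exactly when $d\in\partial f(x)$. For such a pair, the Bregman distance satisfies

$$D_f^d(x,\hat x):=f(\hat x)-f(x)-\langle d,\hat x-x\rangle\ge\tfrac12\|x-\hat x\|^2. \tag{2.1}$$

Since $f$ is finite, there is a multiplier $\hat y$ with $A^\top\hat y\in\partial f(\hat x)$.

### 2.2 The error bound

Our linear rates assume that

$$D_f^d(x,\hat x)\le\gamma\|Ax-b\|^2\qquad\text{for all }x\text{ and all }d\in\partial f(x)\cap\mathcal R(A^\top). \tag{2.2}$$

By [4, Theorem 3.9], such a $\gamma$ exists if $\partial f$ is calm at $\hat x$, $\partial f$ grows at most linearly, and $\{\partial f(\hat x),\mathcal R(A^\top)\}$ is linearly regular. These are the hypotheses of [1], and they hold for $\lambda\|x\|_1+\frac12\|x\|^2$.

Applying (2.1) and (2.2) to the solution of (1.2) for another right-hand side in $\mathcal R(A)$ shows that $\gamma\ge1/(2L)$.

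### 2.3 Sampling weights

For $t>0$ let

$$P_i(t)=tA_{(i)}(I+tA^\top A)^{-1}A_{(i)}^\top,\qquad \tau_i(t)=\min\{1,\ tL_i,\ \operatorname{tr}P_i(t)\}.$$

The matrix $P_i(t)$ is the $i$-th diagonal block of $\phi(tAA^\top)$, where $\phi(s)=s/(1+s)$. Hence $P_i(t)$ increases with $t$, and

$$P_i(t)\preceq\tau_i(t)I,\qquad \tau_i(t)\le\tau_i(4t)\le4\tau_i(t).$$

For single rows, $\tau_i(t)$ is the ridge leverage score.

**Definition 2.1.** Positive weights $w_{ji}$, for $j\ge0$ and $1\le i\le M$, with sums $\nu_j=\sum_iw_{ji}$ are *admissible* if $P_i(t_j)\preceq w_{ji}I$ and $\nu_{j+1}\le4\nu_j$. Their constant is

$$\mathcal N=\Big(\sum_{j\ge0}\big(\nu_j/\sqrt{t_j}\big)^{1/3}\Big)^3.$$

We write $\mathcal N(A)$ for the constant of the admissible weights $w_{ji}=\tau_i(t_j)$.

**Lemma 2.2.** Suppose that $\nu_j\le\sum_{k=1}^q\min\{1,t_jc_k^2\}$ for all $j$, where $c_1\ge\dots\ge c_q>0$. Then

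$$\mathcal N\le C\sqrt q\,\|c\|_2\qquad\text{and}\qquad\mathcal N\le C\log^2(2q)\,\|c\|_1 .$$

If $c_k\le\bar c\,k^{-\beta}$ with $\beta\neq1$, then $\mathcal N\le C_\beta\,\bar c\max\{1,q^{1-\beta}\}$.

*Proof.* Group the indices as $2^h\le k<2^{h+1}$ with $0\le h\le\log_2q$, and put $z_{jh}=\sqrt{t_j}\,c_{2^h}$. Then

$$\nu_j/\sqrt{t_j}\le\sum_h2^hc_{2^h}\min\{z_{jh},1/z_{jh}\}.$$

For fixed $h$, the numbers $z_{jh}$ double with $j$. Therefore $\sum_j\min\{z_{jh},1/z_{jh}\}^{1/3}\le2/(1-2^{-1/3})<10$. Subadditivity of the cube root gives

$$\mathcal N\le1000\Big(\sum_h(2^hc_{2^h})^{1/3}\Big)^3 .$$

The last claim follows by summing a geometric series. The first claim is its special case $\beta=1/2$, $\bar c=\|c\|_2$. The second follows from Hölder's inequality and $\sum_h2^hc_{2^h}\le2\|c\|_1$. ∎

**Remark 2.3.** Since $\sum_i\operatorname{tr}P_i(t)=\sum_k\phi(t\sigma_k^2)$, the lemma applies to $\mathcal N(A)$ with $c_k=\sigma_k$. It also applies with the sorted numbers $\sqrt{L_i}$. This proves the bound in Section 1.2, as well as $\mathcal N(A)\le C\log^2(2M)\sum_i\sqrt{L_i}$.

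The weights $w_{ji}=\min\{1,t_jL_i\}$ are admissible too. They need no spectral information and already give $\mathcal N\le CM\sqrt{L_{\max}}$.

## 3 The dual problem and the multilevel Bregman–Kaczmarz method

Define

$$\ell(x,d)=\langle x-\hat x,d\rangle-f(x)+f(\hat x),\qquad F(d)=\max_x\ell(x,d).$$

The function $\ell$ is affine in $d$ and $1$-strongly concave in $x$. The maximum is attained at $x=\nabla f^*(d)$, and for this $x$,

$$F(d)=D_f^d(x,\hat x),\qquad\nabla F(d)=x-\hat x .$$

In particular, $\nabla F$ is $1$-Lipschitz. As in [1, Section 3], $F(A^\top y)$ is the suboptimality of $y$ in the dual of (1.2). Both functions are used only in the analysis.

**Residuals.** We allow inexact residuals from the start. Fix $0\le\alpha\le1/40$ and $\delta\ge0$. Whenever the method forms a direction at a point $x$, a vector $\tilde r$ is first fixed with

$$\|\tilde r-r(x)\|^2\le\alpha^2\|r(x)\|^2+\delta^2. \tag{3.1}$$

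This vector may depend in any measurable way on the entire past. The setting of [1] is $\alpha=\delta=0$.

At level $j$ the method then draws fresh independent indices $i_1,\dots,i_{s_j}$ with probabilities $w_{ji}/\nu_j$ and forms

$$G_j(x)=\frac1{s_j}\sum_{p=1}^{s_j}\frac{\nu_j}{w_{j,i_p}}A_{(i_p)}^\top\tilde r_{(i_p)} .$$

This counts as $s_j$ block evaluations.

**Parameters.** Fix admissible weights and a depth $J\ge0$. Put $a_j=(2^{-j}\nu_j)^{1/3}$ and $S=\sum_{j=0}^Ja_j$. For $0\le j\le J$ define

$$\theta_j=\max\Big\{\frac{a_j}{2S},\ \frac12\Big(\frac23\Big)^{J-j},\ 5\alpha\Big\},\qquad s_j=\Big\lceil\frac{128\,\nu_j}{\theta_j^2}\Big\rceil. \tag{3.2}$$

Finally, let $\rho_0=1/(4L)$ and $\rho_j=4(1-\theta_j)\rho_{j-1}$ for $j\ge1$.

> **Algorithm 1: the multilevel step $\mathrm{ML}_j(d,u)$**
>
> If $j=0$, set $x=\nabla f^*(d+u)$ and return $\big(d+u-\frac1{2L}G_0(x),\ x\big)$. Otherwise:
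>
> 1. $(d_1,x_1)=\mathrm{ML}_{j-1}\big(d,\ u/(2-\theta_j)\big)$
> 2. $u_2=\frac12u-\frac{\theta_j}2(d_1-d)-\frac{\rho_j}4G_j(x_1)$
> 3. $(d_2,x_2)=\mathrm{ML}_{j-1}(d_1,u_2)$
> 4. Return $\big(d_2,\ \frac12(x_1+x_2)\big)$.

A *cycle of depth $J$* is a call of $\mathrm{ML}_J$ with the parameters (3.2) for that $J$.

> **Algorithm 2: the restarted multilevel Bregman–Kaczmarz method**
>
> 1. Choose depths $J_1,J_2,\dots$ and set $d^0=0$.
> 2. For $k=1,2,\dots$, let $d^k$ be the first output of a cycle of depth $J_k$ with input $(d^{k-1},0)$.
> 3. The primal iterates are $x^k=\nabla f^*(d^k)$.

**Remark 3.1.** Level $0$ is a mini-batch Bregman–Kaczmarz step with momentum $u$. The higher levels differ from ARBK in two ways. They sample the residual at an average of primal points. Also, the sampled direction enters the momentum only for the duration of the second recursive call.

## 4 Convergence Analysis

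We first collect the properties of the parameters. Put $T_J=(4-20\alpha)^J/L$.

**Lemma 4.1.** For a cycle of depth $J$ the following hold.

(a) $\theta_j\le\theta_J=\frac12$ for all $j$, and $\theta_j/(2-\theta_j)\le\theta_{j-1}$ for $j\ge1$.

(b) $T_J/64\le\rho_J\le T_J/4$ and $\sum_{j=0}^J2^{J-j}\rho_j/\theta_j\le224\rho_J$.

(c) The cycle evaluates $\nabla f^*$ exactly $2^J$ times and stores $O(J+1)$ vectors in $\mathbb R^n$. It uses at most $516\cdot2^JS^3\le516\cdot2^J\mathcal N/\sqrt L$ block evaluations.

(d) Conditionally on the past and on $\tilde r$, the vector $e=G_j(x)-A^\top\tilde r$ has mean zero. For $0<\rho\le t_j$ it satisfies

$$\mathbb E\|e\|^2_{(I+\rho A^\top A)^{-1}}\le\frac{\nu_j}{s_j\rho}\|\tilde r\|^2 .$$

*Proof.* (a) The first claim is immediate from (3.2). Admissibility gives $a_{j-1}\ge2^{-1/3}a_j\ge\frac23a_j$. Hence $\theta_{j-1}\ge\frac23\theta_j\ge\theta_j/(2-\theta_j)$.

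(b) Let $\theta_j'$ be the larger of the first two terms defining $\theta_j$. Then $\sum_j\theta_j'\le\frac12+\frac32=2$. Since $1-s\ge4^{-s}$ on $[0,\frac12]$,

$$(1-5\alpha)4^{-\theta_j'}\le1-\theta_j\le1-5\alpha.$$

Multiplying these bounds gives

$$\tfrac1{16}(4-20\alpha)^{J-j}\le\rho_J/\rho_j\le(4-20\alpha)^{J-j}.$$

The case $j=0$ is the first claim. For the second, use $4-20\alpha\ge\frac72$ and $1/\theta_j\le2(3/2)^{J-j}$. The sum is then at most $32\rho_J\sum_{h\ge0}(6/7)^h=224\rho_J$.

(c) Level $j$ is entered $2^{J-j}$ times, and each active call holds $O(1)$ vectors. From $P_i(t_0)\succeq A_{(i)}A_{(i)}^\top/(2L)$ we get $S^3\ge\nu_0\ge\sum_iL_i/(2L)\ge\frac12$. Using $\theta_j\ge a_j/(2S)$,

$$\sum_j2^{J-j}s_j\le2^J\Big(2+512S^2\sum_j\frac{2^{-j}\nu_j}{a_j^2}\Big)=2^J(2+512S^3)\le516\cdot2^JS^3 .$$

Moreover $S^3\le\mathcal N/\sqrt L$ by Definition 2.1.

(d) The summands of $G_j$ are independent and unbiased. The variance is therefore at most

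$$\frac1{s_j\rho}\sum_i\frac{\nu_j}{w_{ji}}\,\tilde r_{(i)}^\top P_i(\rho)\tilde r_{(i)},$$

and $P_i(\rho)\preceq P_i(t_j)\preceq w_{ji}I$. ∎

The next lemma is the core of the paper. Each level doubles the number of recursive calls and almost quadruples the coefficient of the squared residual.

**Lemma 4.2.** Fix $J$ and let $\epsilon_j=\delta^2\sum_{h=0}^j2^{j-h}\rho_h/\theta_h$. Let $0\le j\le J$, $0\le\eta\le\theta_j$ and $d,u\in\mathbb R^n$. Conditionally on the past, $(d^+,x)=\mathrm{ML}_j(d,u)$ satisfies

$$\mathbb EF(d^+)\le(1-\eta)F(d)+\mathbb E\Big[\eta\,\ell(x,d)+\langle x-\hat x,u\rangle-\frac{\rho_j}2\|r(x)\|^2\Big]+\epsilon_j. \tag{4.1}$$

*Proof.* For fixed inputs all vectors in a call are bounded, so the expectations exist. Since $\ell(x,d)\le F(d)$, the right side is nonincreasing in $\eta$. It therefore suffices to treat $\eta=\theta_j$. We use induction on $j$.

*The case $j=0$.* Write $r=r(x)$. Lemma 4.1(d) with $\rho=1/L$, together with $I+A^\top A/L\preceq2I$, gives

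$$\mathbb E\|e\|^2\le\frac{2L\nu_0}{s_0}\|\tilde r\|^2\le L\|\tilde r\|^2 .$$

Hence $\mathbb E\|G_0(x)\|^2\le2L\|\tilde r\|^2$. Conditionally on $\tilde r$, the Lipschitz continuity of $\nabla F$ yields

$$\begin{aligned}\mathbb EF(d^+)&\le F(d+u)-\frac{\langle r,\tilde r\rangle}{2L}+\frac{\|\tilde r\|^2}{4L}\\&=F(d+u)-\rho_0\|r\|^2+\rho_0\|\tilde r-r\|^2\\&\le F(d+u)-\frac{\rho_0}2\|r\|^2+\rho_0\delta^2 .\end{aligned}$$

Now $F(d+u)=\ell(x,d)+\langle x-\hat x,u\rangle$ and $\ell(x,d)\le(1-\eta)F(d)+\eta\ell(x,d)$. This proves (4.1).

*The inductive step.* Write

$$\theta=\theta_j,\quad\rho=\rho_{j-1},\quad c=\rho_j/4=(1-\theta)\rho,\quad r_p=r(x_p),\quad\Delta=x_2-x_1,$$

and recall that $x=\frac12(x_1+x_2)$.

By Lemma 4.1(a) we may apply (4.1) to the first call with $\eta=\theta/(2-\theta)$. Multiplying the result by $1-\theta/2$ gives

$$(1-\tfrac\theta2)\mathbb EF(d_1)\le(1-\theta)F(d)+\mathbb E\Big[\tfrac\theta2\ell(x_1,d)+\tfrac12\langle x_1-\hat x,u\rangle-(1-\tfrac\theta2)\tfrac\rho2\|r_1\|^2\Big]+\epsilon_{j-1}. \tag{4.2}$$

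Next apply (4.1) to the second call with $\eta=\theta/2$. Since $\ell(x_2,d_1)-\langle x_2-\hat x,d_1-d\rangle=\ell(x_2,d)$, the definition of $u_2$ gives

$$\mathbb EF(d_2)\le\mathbb E\Big[(1-\tfrac\theta2)F(d_1)+\tfrac\theta2\ell(x_2,d)+\tfrac12\langle x_2-\hat x,u\rangle-c\langle x_2-\hat x,G_j(x_1)\rangle-\tfrac\rho2\|r_2\|^2\Big]+\epsilon_{j-1}. \tag{4.3}$$

We combine these inequalities using three facts. First, write $G_j(x_1)=A^\top(r_1+\xi)+e$ with $\xi=\tilde r-r_1$. The point $x_1$ is determined before the indices are drawn, so $\mathbb E\langle x_1-\hat x,e\rangle=0$. Thus

$$\mathbb E\langle x_2-\hat x,G_j(x_1)\rangle=\mathbb E\big[\langle r_2,r_1\rangle+\langle r_2,\xi\rangle+\langle\Delta,e\rangle\big].$$

Second, strong concavity gives

$$\tfrac\theta2\big(\ell(x_1,d)+\ell(x_2,d)\big)\le\theta\,\ell(x,d)-\tfrac\theta8\|\Delta\|^2 .$$

Third, since $r_1+r_2=2r(x)$,

$$(1-\tfrac\theta2)\tfrac\rho2\|r_1\|^2+\tfrac\rho2\|r_2\|^2+c\langle r_1,r_2\rangle=\tfrac{\rho_j}2\|r(x)\|^2+\tfrac{\theta\rho}4\|r_1\|^2+\tfrac{\theta\rho}2\|r_2\|^2 .$$

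Inserting (4.2) into (4.3) therefore gives (4.1) for $\eta=\theta$, with $\epsilon_j$ replaced by $2\epsilon_{j-1}+\mathbb EZ$, where

$$Z=-\tfrac\theta8\|\Delta\|^2-\tfrac{\theta\rho}4\|r_1\|^2-\tfrac{\theta\rho}2\|r_2\|^2-c\langle r_2,\xi\rangle-c\langle\Delta,e\rangle .$$

It remains to show that $\mathbb EZ\le\rho_j\delta^2/\theta$.

The vector $\Delta$ depends on $e$, so we estimate pointwise. Let $Q=I+\rho A^\top A$. Since $A\Delta=r_2-r_1$,

$$\|\Delta\|_Q^2\le\|\Delta\|^2+2\rho\big(\|r_1\|^2+\|r_2\|^2\big).$$

Young's inequality and $c\le\rho$ give

$$c|\langle\Delta,e\rangle|\le\tfrac\theta{16}\|\Delta\|_Q^2+\tfrac{4\rho^2}\theta\|e\|_{Q^{-1}}^2,\qquad c|\langle r_2,\xi\rangle|\le\tfrac{\theta\rho}4\|r_2\|^2+\tfrac\rho\theta\|\xi\|^2 .$$

Consequently

$$Z\le-\tfrac{\theta\rho}8\|r_1\|^2+\tfrac\rho\theta\|\xi\|^2+\tfrac{4\rho^2}\theta\|e\|^2_{Q^{-1}} .$$

We have $\rho\le t_j$. By Lemma 4.1(d) and (3.2), the conditional mean of the last term is at most

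$$\tfrac{\theta\rho}{32}\|r_1+\xi\|^2\le\tfrac{\theta\rho}{16}\big(\|r_1\|^2+\|\xi\|^2\big).$$

Using (3.1), $\alpha\le\theta/5$ and $\rho_j\ge2\rho$, we conclude that

$$\mathbb EZ\le\mathbb E\Big[-\frac{\theta\rho}{16}\|r_1\|^2+\frac{3\rho}{2\theta}\big(\alpha^2\|r_1\|^2+\delta^2\big)\Big]\le\frac{3\rho}{2\theta}\delta^2\le\frac{\rho_j}\theta\delta^2 .\qquad∎$$

Taking $j=J$ and $\eta=\frac12$, and using Lemma 4.1(b), we obtain for a whole cycle

$$\mathbb EF(d^+)\le\tfrac12F(d)+\tfrac12\max_x\Big[\ell(x,d+2u)-\rho_J\|r(x)\|^2\Big]+224\rho_J\delta^2. \tag{4.4}$$

### 4.1 Sublinear convergence results

The first theorem needs no error bound.

**Theorem 4.3.** Start from $d=0$. For $J=0,1,2,\dots$ run three cycles of depth $J$, each with input $(d,-d/2)$ and each replacing $d$ by its first output. After the cycles of depth $J$, the point $x=\nabla f^*(d)$ satisfies

$$\tfrac12\mathbb E\|x-\hat x\|^2\le\mathbb ED_f^d(x,\hat x)\le\frac{32\|\hat y\|^2}{T_J}+224\,T_J\delta^2 .$$

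If $\alpha=\delta=0$ and $k$ block evaluations have been used up to this point, the right side is at most $C\mathcal N^2\|\hat y\|^2/k^2$.

*Proof.* Since $F(A^\top\hat y)=0$,

$$\ell(x,0)=\ell(x,A^\top\hat y)-\langle r(x),\hat y\rangle\le\|r(x)\|\,\|\hat y\|.$$

For $u=-d/2$, the maximum in (4.4) is thus at most $\|\hat y\|^2/(4\rho_J)$. By Lemma 4.1(b),

$$\mathbb EF(d^+)\le\tfrac12F(d)+B_J,\qquad B_J=8\|\hat y\|^2/T_J+56\,T_J\delta^2 .$$

Let $E_J$ be the expected value of $F$ after depth $J$. Then $E_J\le\frac18E_{J-1}+\frac74B_J$, where $E_{-1}=F(0)\le\frac L2\|\hat y\|^2\le B_0$. Since $B_{J-1}\le4B_J$, induction gives $E_J\le4B_J$.

For $\alpha=0$, Lemma 4.1(c) gives $k\le6\cdot516\,\mathcal N\sqrt{T_J}$, which proves the last claim. ∎

After the blocks are scaled to $L_i=1$, the bound for ARBK in [1, Section 4.1] contains the term $2M^2\|\hat y\|^2/(k-1+2M)^2$. Theorem 4.3 replaces the factor $M^2$ by $C\mathcal N^2$.

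### 4.2 Linear convergence results

Let $J_*$ be the least $J\ge0$ with $T_J\ge32\gamma$, and let $D_0=F(0)=D_f^{d^0}(x^0,\hat x)$.

**Theorem 4.4.** Let $f$ be $1$-strongly convex, let (2.2) hold, and let the residuals satisfy (3.1). Algorithm 2 with admissible weights and $J_k=J_*$ satisfies

$$\tfrac12\mathbb E\|x^k-\hat x\|^2\le\mathbb ED_f^{d^k}(x^k,\hat x)\le\Big(\frac78\Big)^kD_0+C\gamma\delta^2 .$$

Each cycle uses at most $C(L\gamma)^{3\alpha}\mathcal N\sqrt\gamma$ block evaluations and at most $C(L\gamma)^{1/2+3\alpha}$ evaluations of $\nabla f^*$. Apart from the weights, the method stores $O(\log(4L\gamma))$ vectors.

In particular, with exact residuals and $0<\varepsilon\le\frac12$, the expected Bregman distance is at most $\varepsilon D_0$ after

$$O\big(\mathcal N\sqrt\gamma\,\log(1/\varepsilon)\big)$$

block evaluations and $O(\sqrt{L\gamma}\log(1/\varepsilon))$ evaluations of $\nabla f^*$.

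*Proof.* Every direction $G_j$ lies in $\mathcal R(A^\top)$, and hence so does every $d^k$. Consider a cycle of any depth $J$ with input $(d,0)$, where $d\in\mathcal R(A^\top)$. Write $\rho=\rho_J$.

Let $x'$ attain the maximum in (4.4), and put $r'=r(x')$. The optimality condition is

$$d':=d-2\rho A^\top r'\in\partial f(x').$$

Since $d'\in\mathcal R(A^\top)$, the error bound gives $F(d')=\ell(x',d')\le\gamma\|r'\|^2$. Moreover,

$$F(d')+2\rho\|r'\|^2=\ell(x',d)\le F(d).$$

The maximum in (4.4) therefore equals

$$F(d')+\rho\|r'\|^2\le\frac{\gamma+\rho}{\gamma+2\rho}\big(F(d')+2\rho\|r'\|^2\big)\le\frac{\gamma+\rho}{\gamma+2\rho}F(d).$$

The first inequality here is a rearrangement of $F(d')\le\gamma\|r'\|^2$. Thus, for every depth,

$$\mathbb EF(d^+)\le\Big(1-\frac{\rho_J}{2(\gamma+2\rho_J)}\Big)F(d)+224\rho_J\delta^2. \tag{4.5}$$

Since $T_0=1/L\le2\gamma$, we have $32\gamma\le T_{J_*}\le128\gamma$. Lemma 4.1(b) then gives $\gamma/2\le\rho_{J_*}\le32\gamma$. The factor in (4.5) is at most $7/8$, and iterating proves the error estimate.

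For $0\le\alpha\le1/40$, concavity of the logarithm gives $\log_2(4-20\alpha)\ge2-8\alpha$. Also $(2-8\alpha)(\frac12+3\alpha)\ge1$. Hence

$$2^{J_*}\le(LT_{J_*})^{1/2+3\alpha}\le(128L\gamma)^{1/2+3\alpha}.$$

The cost and storage bounds now follow from Lemma 4.1(c). ∎

### 4.3 Restarts without knowledge of $\gamma$

The schedule of [6], which is also used in [1], applies here with an overhead of the same form. No function values are needed. Let $v(k)$ be the exponent of the largest power of two dividing $k$.

**Theorem 4.5.** In the setting of Theorem 4.4 let $\delta=0$. Choose $J_0\le J_*$, for instance $J_0=0$, and run Algorithm 2 with $J_k=J_0+v(k)$. For every integer $K\ge1$, the expected Bregman distance after $2^{J_*-J_0}K$ cycles is at most $(7/8)^KD_0$. The number of block evaluations is at most

$$C(L\gamma)^{3\alpha}\mathcal N\sqrt\gamma\;K\,(1+J_*-J_0+\log_2K).$$

*Proof.* Put $R=2^{J_*-J_0}K$. By (4.5), no cycle increases $\mathbb EF$. Exactly $K$ of the first $R$ cycles have depth at least $J_*$, and each of these contracts $\mathbb EF$ by a factor at most $7/8$.

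Since at most $R/2^h$ indices $k\le R$ have $v(k)=h$,

$$\sum_{k\le R}2^{J_k}\le2^{J_0}R(1+\log_2R)=2^{J_*}K(1+\log_2R).$$

Now apply Lemma 4.1(c). ∎

### 4.4 Corrupted equations

Let $M=m$. Suppose that we know only a vector $\tilde b$ that differs from $b$ in at most $\kappa$ unknown entries, where $1\le\kappa\le m/5$. The corruptions may be arbitrarily large. We assume, for some $\alpha\le1/40$, that

$$\|(Az)_{\mathcal S}\|\le\tfrac\alpha2\|Az\|\qquad\text{for all }z\in\mathbb R^n\text{ and all row sets with }|\mathcal S|\le5\kappa. \tag{4.6}$$

This condition depends only on the subspace $\mathcal R(A)$.

At a point $x$ we define a *trimmed residual* as follows. Let $h=Ax-\tilde b$. Draw $q$ rows uniformly and independently, and put $\mu=\kappa q/m$. Let $\chi$ be the $\lceil3\mu\rceil$-th largest of the sampled values $|h_i|$. Set $\tilde r_i=h_i$ if $|h_i|\le\chi$, and $\tilde r_i=0$ otherwise. Only the entries that are sampled need to be computed.

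**Theorem 4.6.** Assume (2.2) and (4.6), and let $\varepsilon,\zeta\in(0,1)$. Put

$$K=\Big\lceil8\log\frac2{\varepsilon\zeta}\Big\rceil,\qquad N=2^{J_*+1}K,\qquad q=\Big\lceil\frac{8m}\kappa\log\frac{4N}\zeta\Big\rceil.$$

Run Algorithm 2 with $J_k=J_*$ and trimmed residuals. With probability at least $1-\zeta$ we have $D_f^{d^K}(x^K,\hat x)\le\varepsilon D_0$. The number of row accesses is

$$O\Big(\frac m\kappa\log\frac N\zeta\cdot(L\gamma)^{3\alpha}\mathcal N\sqrt\gamma\;K\Big).$$

*Proof.* Fix a point $x$ and order the rows by decreasing $|h_i|$. Call the threshold sample *good* if fewer than $3\mu$ draws fall among the first $2\kappa$ rows and at least $3\mu$ fall among the first $4\kappa$. These counts are binomial with means $2\mu$ and $4\mu$. By Chernoff's bounds, the sample fails to be good with probability at most

$$e^{-\mu/6}+e^{-\mu/8}\le\frac\zeta{2N}.$$

For a good sample, $\chi$ lies between the $4\kappa$-th and the $2\kappa$-th largest of the values $|h_i|$. Let $\mathcal S$ consist of the first $4\kappa$ rows and the corrupted rows, and write $r=r(x)$. There are three kinds of rows:

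- Outside $\mathcal S$ we have $\tilde r_i=r_i$.
- On uncorrupted rows in $\mathcal S$ we have $\tilde r_i\in\{0,r_i\}$.
- On corrupted rows we have $|\tilde r_i|\le\chi$.

Hence $\|\tilde r-r\|\le\|r_{\mathcal S}\|+\sqrt\kappa\,\chi$. At least $\kappa$ of the first $2\kappa$ rows are uncorrupted, and they satisfy $|r_i|\ge\chi$. So $\sqrt\kappa\,\chi\le\|r_{\mathcal S}\|$, and (4.6) gives $\|\tilde r-r\|\le\alpha\|r\|$.

Consider an auxiliary run with the same random draws that uses the exact residual whenever a threshold sample is not good. It satisfies (3.1) with $\delta=0$. By Theorem 4.4 and Markov's inequality, it misses the target with probability at most $(7/8)^K/\varepsilon\le\zeta/2$.

Fewer than $N$ directions are formed, so the two runs differ with probability at most $\zeta/2$. The thresholds cost at most $Nq$ row accesses. Since $\sqrt L\le2\mathcal N$ by the proof of Lemma 4.1(c), the cost bound follows from Theorem 4.4. ∎

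### 4.5 Computing the weights

A cycle of depth $J$ uses only the weights of the levels $j\le J$. They can be computed level by level, following the bootstrapping idea of [24, 12]. The computation depends on neither $f$ nor $b$.

**Proposition 4.7.** Let $L$, the $L_i$, a depth $J\ge1$ and $\zeta\in(0,1)$ be given. Put $\Lambda=J+\log((m+n)/\zeta)$. With probability at least $1-\zeta$, one can compute admissible weights with $\tau_i(t_j)\le w_{ji}\le9\tau_i(t_j)$ for $j\le J$, using

$$O\big(\Lambda^2(\mathcal N(A)\sqrt{t_J}+MJ)\big)$$

products with blocks or their transposes and $O((m+n)J)$ memory.

*Proof.* The weights $w_{0i}=L_i/L$ lie between $\tau_i(t_0)$ and $2\tau_i(t_0)$. Suppose that the levels below $j$ have been computed successfully. Put $t=t_j$, and provisionally set $w_{ji}=4w_{j-1,i}$. This value lies between $\tau_i(t)$ and $36\tau_i(t)$.

*An auxiliary problem.* Let $B=[A,\ t^{-1/2}I_m]$, with the same row blocks. For a standard Gaussian $\omega\in\mathbb R^{n+m}$, consider

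$$\min_v\tfrac12\|v-\omega\|^2\quad\text{subject to}\quad Bv=0 .$$

The solution is the projection of $\omega$ onto $\ker B$. Its first $n$ coordinates form a centered Gaussian vector $z$ with covariance

$$I-A^\top(AA^\top+I/t)^{-1}A=(I+tA^\top A)^{-1}.$$

Hence $t\,\mathbb E\|A_{(i)}z\|^2=\pi_i$, where $\pi_i:=\operatorname{tr}P_i(t)\ge tL_i/(1+4^j)$.

*Solving it.* Since $BB^\top\succeq I/t$, the auxiliary problem satisfies (2.2) with constant $t/2$. We use $L+1/t\le2L$ in place of $L$.

For $h\le j$ we have $\phi(t_hBB^\top)\preceq\phi(t_hAA^\top)+4^{h-j}I$. The grid points for $B$ are at most $t_h$, so the weights $w_{hi}+4^{h-j}$ are admissible for $B$. By Lemma 4.1(c), a cycle of depth $j$ with $\alpha=0$ costs at most

$$516\cdot2^j\Big(\sum_{h\le j}(2^{-h}\nu_h)^{1/3}+\sum_{h\le j}(2^h4^{-j}M)^{1/3}\Big)^3=O\big(\mathcal N(A)\sqrt t+M\big).$$

Here $\rho_j\ge t/128$, so (4.5) contracts by a factor at most $131/132$. After $R$ cycles, the approximation $\tilde z$ satisfies $\mathbb E\|\tilde z-z\|^2\le(m+n)(131/132)^R$.

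*Estimating $\pi_i$.* Repeat this for $q$ independent Gaussian vectors. The quantity $\frac tq\sum_p\|A_{(i)}z_p\|^2/\pi_i$ is a combination of independent $\chi_1^2$ variables whose coefficients lie in $[0,1/q]$ and sum to one. By [25, Lemma 1], it deviates from $1$ by more than $2\sqrt{s/q}+2s/q$ with probability at most $2e^{-s}$.

Take $s=q/32$, and take $q$ and $R$ to be large enough multiples of $\Lambda$. By a union bound and Markov's inequality, with probability at least $1-\zeta/J$,

$$\frac9{16}\pi_i\le\frac tq\sum_p\|A_{(i)}z_p\|^2\le\frac{25}{16}\pi_i\ \text{ for all }i,\qquad\frac1q\sum_p\|\tilde z_p-z_p\|^2\le\frac1{16(1+4^j)} .$$

The second estimate implies $\frac tq\sum_p\|A_{(i)}(\tilde z_p-z_p)\|^2\le\pi_i/16$. By the triangle inequality, $\tilde\pi_i=\frac tq\sum_p\|A_{(i)}\tilde z_p\|^2$ lies in $[\frac14\pi_i,\frac94\pi_i]$. The final weights

$$w_{ji}=\min\{1,\ tL_i,\ 4\tilde\pi_i,\ 4w_{j-1,i}\}$$

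therefore have the required properties. The samples can be processed one at a time. Summing the costs and failure probabilities over $j$ finishes the proof. ∎

For $\alpha=0$ and $J=J_*$, this cost is $M+\mathcal N(A)\sqrt\gamma$ up to logarithms. The nuclear norm rate thus requires no prior knowledge of the singular values or vectors.

## 5 Examples

**Example 5.1 (decaying singular values).** Let $M=m$ be a power of two and

$$A=U\operatorname{Diag}(1,2^{-\beta},\dots,m^{-\beta})V^\top,$$

where $U$ is the normalized Hadamard matrix and $V\in\mathbb R^{n\times m}$ has orthonormal columns. All rows have the same norm and the same scores, so the sampling is uniform. For every $f$ satisfying (2.2), the factors multiplying $\sqrt\gamma\log(1/\varepsilon)$ have the following orders.

| | $\frac12<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Restarted ARBK [1] | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ |
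| Non-uniform sampling [7, 8] | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ |
| Theorem 4.4 | $m^{1-\beta}$ | $\log^3m$ | $1$ |

The first two rows follow from $m\sqrt{L_1}=\sqrt m\,\|A\|_F$, and the last from Lemma 2.2.

The factor $\sqrt m$ for ARBK cannot be removed by a better analysis. Take $f=\frac12\|\cdot\|^2$, and let $\hat x$ be a unit right singular vector for $\sigma=m^{-\beta}$, so that $\gamma=1/(2\sigma^2)$. ARBK starts from $y^0=z^0=0$ and iterates

$$v^k=(1-\vartheta_k)y^k+\vartheta_kz^k,\qquad z^{k+1}=z^k-\frac{(AA^\top v^k-b)_i}{m\vartheta_kL_1}\,e_i,\qquad y^{k+1}=v^k+m\vartheta_k(z^{k+1}-z^k).$$

Here $i$ is uniform, $e_i$ is the $i$-th unit vector, and $m\le1/\vartheta_k\le m+k$.

Let $\mu_k$ be the larger of $|\mathbb E\langle\hat x,A^\top y^k\rangle|$ and $|\mathbb E\langle\hat x,A^\top z^k\rangle|$. Taking expectations in the iteration gives

$$1+\mu_{k+1}\le(1+\mu_k)\Big(1+\frac{\sigma^2(m+k)}{m^2L_1}\Big).$$

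Since $\sigma^2\le L_1$, we get $\mu_k\le e^{9/32}-1<\frac13$ for all $k\le m\sqrt{L_1}/(4\sigma)$. Thus $\mathbb E\|A^\top y^k-\hat x\|^2\ge\frac49$ for order $\sqrt{m\gamma}$ steps. The argument is unchanged by unconditional restarts at predetermined times. For $\beta>1$, Algorithm 2 reaches any fixed accuracy with $O(\sqrt\gamma)$ row evaluations.

**Example 5.2 (a constant fraction of corruptions).** Let $A=\Gamma B$, where $\Gamma\in\mathbb R^{m\times s}$ is standard Gaussian and $B\in\mathbb R^{s\times n}$ is any nonzero matrix.

A standard Gaussian $p\times s$ matrix has norm at most $\sqrt p+\sqrt s+u$ with probability at least $1-e^{-u^2/2}$. For $p\ge s$, its smallest singular value is at least $\sqrt p-\sqrt s-u$ with the same probability [26].

Apply the first bound to all sets of $p=5\kappa$ rows of $\Gamma$, with $u^2=4p\log(em/p)$. Apply the second to $\Gamma$ itself, with $u=\sqrt m/4$. If $s\le m/16$, then with probability at least $1-e^{-5\kappa}-e^{-m/32}$,

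$$\|(Az)_{\mathcal S}\|\le\frac{2\big(\sqrt s+3\sqrt{p\log(em/p)}\big)}{\sqrt m}\,\|Az\|\qquad\text{for all }z\text{ and }|\mathcal S|\le p .$$

Hence (4.6) holds once $s\le c\alpha^2m$ and $\kappa\le c\alpha^2m/\log(1/\alpha)$, for an absolute constant $c>0$. Theorem 4.6 then tolerates a fixed fraction of corrupted equations, however ill-conditioned $B$ is.

## 6 Conclusions

For all strongly convex objectives covered by [1], the factor $M\sqrt{L_{\max}}$ in the accelerated Bregman–Kaczmarz rates can be replaced by a constant that is never larger in order and is bounded by the nuclear norm up to a squared logarithm. The same recursion reduces the number of evaluations of $\nabla f^*$ and remains accelerated under inexact residuals and corrupted equations.

The results are theoretical. The absolute constants are large and have not been optimized, and we report no numerical experiments. For very unequal block norms, our bound may exceed $\sum_i\sqrt{L_i}$ by a factor of order at most $\log^2(2M)$. We do not claim that the logarithmic factors or the exponent $3\alpha$ are optimal.
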